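\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\IZ}{\mathbb Z}\newcommand{\IR}{\mathbb R}\newcommand{\IC}{\mathbb C}
\newcommand{\IE}{\mathbb E}\newcommand{\IP}{\mathbb P}
\newcommand{\cM}{\mathcal M}\newcommand{\cL}{\mathcal L}\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}\newcommand{\im}{\mathrm i}
\newcommand{\ep}{\varepsilon}\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dens}{dens}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Blind Coded Aperture Ptychography of Randomly Phased Objects: Stability and Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

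\begin{abstract}
Global Lipschitz stability is proved for ptychography with an unknown mask at 50\% overlap, with no initial guess and with a constant independent of the mask size. The $m\times m$ mask has independent uniform phases. The object is an arbitrary image multiplied by independent phases from a fixed, arbitrarily small, angle range. Both have moduli bounded above and below, and the scan is periodic with $q\ge3$ shifts in each direction. With probability $1-Cq^3\exp(-m^{1/40})$, every mask-object pair with data residual $r$ has exit waves within $Cr$ of the true ones, up to a phase for each wave and a common translation.

For bounded estimates, the mask error is $O(r)$ and the object error is $O(qr)$, up to the translation and the raster scan ambiguities. The factor $q$ is sharp. If the steps are randomly perturbed by a fixed fraction of $m$ and $q\ge C\log m$, the raster ambiguities reduce with high probability to a scalar and a linear phase.

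For the unperturbed scan, the local convergence rate of blind alternating projections is shown to be $1-\Theta(q^{-2})$. The constants are not explicit.
\end{abstract}
\maketitle

\section{Introduction}

Ptychography images an extended specimen from the diffraction patterns of overlapping illuminated areas. The illumination, or mask, is rarely known accurately. Since the work of Thibault {\em et al.} \cite{Th} it has been standard to recover it together with the object. This is called blind ptychography.

Chen and Fannjiang \cite{CF} studied uniqueness for a known random mask. They introduced the minimalist scheme, in which adjacent masks overlap by 50\% and about $16n^2$ intensities are recorded for an $n\times n$ object. With $q$ shifts in each direction, they showed that the quantity $\gamma$ governing the local convergence of alternating projections (AP) satisfies $1-C/q^2<\gamma<1$. They observed robustness to noise numerically and left the blind problem for later work.

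The subsequent theory of the blind problem at this overlap concerns exact data. Fannjiang and Chen \cite{FC} proved uniqueness of the exit waves when each mask phase is known to within $\pi/2$. Fannjiang \cite{F} classified the ambiguities of the raster scan and removed them by perturbing the scan. Bendory {\em et al.} \cite{BCE} proved generic uniqueness in one dimension from nearly the minimal number of data.

These arguments are algebraic and give no error bound. In particular, \cite{CF,FC} rest on Hayes' theorem \cite{Hayes} that an array with irreducible $z$-transform is determined by one oversampled diffraction pattern up to trivial ambiguities, and that inversion is ill-conditioned \cite{Bar}. The purpose of the present work is to show that, for a random mask and a randomly phased object, blind ptychography at 50\% overlap is nevertheless well-conditioned, uniformly in the number of mask pixels.

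\subsection{Oversampled diffraction pattern}

Let $\cM=\{0,\dots,m-1\}^2$ be the mask domain, let $o$ be its center, and put $M=2m-1$. We pad arrays on $\cM$ with zeros to an $M\times M$ box, as nearly concentric with $\cM$ as possible. For an array $y$ on this box let
\[
\Phi y(z)=\frac1M\sum_j y(j)e^{-2\pi\im (j-o)\cdot z/M},\qquad z\in\IZ^2 .
\]
The oversampled diffraction pattern is $|\Phi y|$ on $\cL=\{0,\dots,M-1\}^2$. Up to sign, $\Phi y$ is $M$-periodic. On both grids we write
\[
\|y\|_p^p=M^{-2}\sum|y|^p,\qquad \|y\|=\|y\|_2,\qquad \dens(E)=|E|/M^2 .
\]
Then $\Phi$ is unitary. The twin image $\check y(j)=\overline{y(2o-j)}$ satisfies $\Phi\check y=\overline{\Phi y}$.

\subsection{The ptychographic scheme}\label{sec:scheme}

Fix $\kappa\ge4$. The following assumptions are in force throughout.

\smallskip\noindent{\bf Scan.} The integer steps $s_0,\dots,s_{q-1}$ lie in $[m/\kappa,m/2]$, and $n=\sum s_k\ge 3m/2$. The $q^2$ positions are $t_{kl}=(s_0+\dots+s_{k-1},\,s_0+\dots+s_{l-1})$ in the periodic domain $\IZ_n^2$. The {\em minimalist scheme} of \cite{CF} is the case $s_k=m/2$, $q\ge3$.

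\smallskip\noindent{\bf Mask.} The array $\mu$ on $\cM$ has arbitrary fixed moduli in $[1/\kappa,1]$ and independent phases uniform on $[0,2\pi]$.

\smallskip\noindent{\bf Object.} We have $f(x)=f_\circ(x)e^{\im\vartheta(x)}$ on $\IZ_n^2$, where $f_\circ$ is an arbitrary fixed complex image with $1/\kappa\le|f_\circ|\le1$. The $\vartheta(x)$ are independent of each other and of $\mu$, and uniform on an interval of length between $1/\kappa$ and $2\pi$.

\smallskip
These are the randomly phased test objects of \cite{CF}, with any nonvanishing image in place of the phantom. The exit waves are $\psi_t(j)=\mu(j)f(j+t)$, and the data are the moduli of $G_t=\Phi\psi_t$. An {\em estimate} is any pair of complex arrays $\nu$ on $\cM$ and $g$ on $\IZ_n^2$. Its exit waves and residuals are
\[
y_t(j)=\nu(j)g(j+t),\qquad r_t=\big\||\Phi y_t|-|G_t|\big\|,\qquad r^2=q^{-2}\sum_t r_t^2 .
\]
If an estimate fits noisy magnitudes at least as well as $(\mu,f)$ does, then $r$ is at most twice the root mean square noise.

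\subsection{Main contributions}

The main result (Theorem \ref{thm:main}) is that, with probability at least $1-Cq^3\exp(-m^{1/40})$, every estimate satisfies
\[
q^{-2}\sum_t\min_{|\alpha|=1}\|y_t(\cdot+d)-\alpha\psi_t\|^2\le Cr^2
\]
for a single translation $d$ with $|d|\le Cmr^2$. The constant depends only on $\kappa$. Nothing is assumed about the moduli or phases of the estimate.

For estimates bounded by $\kappa$ we then separate the mask from the object (Theorem \ref{thm:sep}). The errors are $O(r)$ and $O(qr)$, respectively. For the minimalist scheme this holds modulo the raster ambiguities of \cite{F}. For random steps and $q\ge C\log m$ it holds modulo a scalar and a linear phase. Finally, for the minimalist scheme we prove $\gamma\le1-c/q^2$, even when the mask is unknown (Theorem \ref{thm:gap}). This matches the bound of \cite{CF}.

In comparison, the robust recovery theorems of \cite{IVW,PS} use known masks, and their number of data per pixel grows with the mask size. Those for random coded diffraction patterns \cite{CLS,HL,Cai} use at least logarithmically many known masks. These works also provide efficient algorithms, which we do not. Lower bounds on the Lipschitz constant for local measurements are given in \cite{IMP}. For blind ptychography, the convergence theorems of \cite{Hesse,Mel} concern critical points. We know of no earlier stability estimate for the blind problem from $O(n^2)$ data that is uniform in $m$.

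The proof has three parts. Section \ref{sec:u} proves an analogue of Hayes' theorem for the Gaussian field that describes a diffraction pattern locally. Section \ref{sec:one} deduces that a near-solution of one pattern is, on most small cells of the detector, a combination of the true field and its conjugate. Section \ref{sec:four} removes the remaining freedom by a quadratic identity among four exit waves, in which the unknown mask cancels. Appendix \ref{sec:app} shows which features of the statements are necessary.

\smallskip\noindent{\bf Conventions.} Outside Section \ref{sec:u}, constants $C,c>0$ depend only on $\kappa$. Constants $C',c'$ may also depend on the parameters named in a statement. The symbol $O(\eta)$ denotes a number or array of norm at most $C\eta$, and accuracy parameters are tacitly small. An event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability at most $C'\exp(-m^{1/40})$. Thus $m$ may always be assumed large.

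A uniform variable is a Lipschitz image of a Gaussian one. Gaussian concentration \cite{Led} therefore gives, for any $L$-Lipschitz function $F$ of the vector of phases,
\begin{equation}\label{conc}
\IP(|F-\IE F|>x)\le4\exp(-cx^2/L^2).
\end{equation}

\section{Uniqueness for the limiting field}\label{sec:u}

Let $\Omega=[-\frac14,\frac14]^2$, let $\kappa^{-4}\le\varrho\le1$ be measurable on $\Omega$, and let $B$ be complex white noise. In this section
\[
G(z)=\int_\Omega e^{-2\pi\im\xi\cdot z}\sqrt{\varrho(\xi)}\,dB(\xi),\qquad z\in\IC^2,
\]
and constants may depend on the realization. Put
\[
\la z\ra=1+|z|,\quad H(z)=\tfrac\pi2(|\Im z_1|+|\Im z_2|),\quad X^*(z)=\overline{X(\bar z)},\quad \varpi(z)=\la z_1\ra^{-3/2}\la z_2\ra^{-3/2}.
\]
Let $\cE$ be the class of entire functions bounded by $C\la z\ra^Ce^{H}$ for some $C$. A sequence on $\IZ^2$ has {\em spectrum in} $\Omega$ if it consists of the Fourier coefficients of a distribution supported in $\Omega$. By the Paley--Wiener--Schwartz theorem it then extends to a member of $\cE$.

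\begin{thm}\label{thm:u}
Almost surely the following holds. If $V$ has spectrum in $\Omega$, $\sum_{\IZ^2}|V|^2\varpi<\infty$, $\tau\ge0$ and
\begin{equation}\label{eq:u}
2\Re(\bar GV)+\tau|V|^2=0\quad\text{on }\IZ^2,
\end{equation}
then $V\in\spn\{G,\bar G\}$ on $\IZ^2$.
\end{thm}

For $\tau>0$, equation \eqref{eq:u} says $|G+\tau V|=|G|$. The case $\tau=0$ is its linearization. We need two lemmas.

\begin{lem}\label{lem:div}
Almost surely $|G|+|\nabla G|\ge c\la z\ra^{-17}e^H$ on $\IC^2$, and every $X\in\cE$ vanishing on $Z=\{G=0\}$ is a polynomial multiple of $G$.
\end{lem}

\begin{proof}
We have $\IE|G|^2\le e^{2H}$. Apply the Cauchy estimates on unit cubes and sum with weight $\la z\ra^{-6}$. This shows that $G$ and its first two derivatives are almost surely at most $C\la z\ra^3e^H$.

Let $J=e^{-H}(G,\nabla G)$. Its covariance is at least $c\la z\ra^{-4}I$. To see this, integrate $|c_0+c_1\xi_1+c_2\xi_2|^2e^{4\pi\xi\cdot\Im z}$ over a square of side $1/(2\la z\ra)$ at the appropriate corner of $\Omega$. Hence $\IP(|J(z)|\le x)\le C\la z\ra^{12}x^6$.

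An $L^{-21}$-net of the ball of radius $L$ has $CL^{88}$ points, so $|J|>2L^{-17}$ on it except with probability $CL^{-2}$. By Borel--Cantelli and the derivative bound, $|J|\ge L^{-17}$ on the ball for all large integers $L$. On a fixed ball, nets of mesh $x\to0$ and the threshold $x^{4/5}$ show that $J$ has no zero. This proves the lower bound.

In particular $Z$ is smooth and $X/G$ is entire. Fix $z$. By Taylor's formula, $|G|\ge c\la z\ra^{-37}e^H$ holds either at $z$ or on a circle of radius $c\la z\ra^{-20}$ about $z$ in the complex line of steepest ascent. By the maximum principle $X/G$ grows polynomially, so it is a polynomial.
\end{proof}

The next proof adapts Bott's Morse-theoretic proof of the Lefschetz theorem \cite{Bott} to a noncompact setting.

\begin{lem}\label{lem:conn}
Almost surely $Z$ is connected.
\end{lem}

\begin{proof}
Choose an even $\lambda$ with $\lambda''(x)=c(1+x^2)^{-3/4}$ and $|\lambda'|\le1$. Set
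\[
\Lambda(z)=\lambda(\Im z_1)+\lambda(\Im z_2)-10\log(L^2+|z|^2).
\]
The Levi form of $\Lambda$ is at least $\frac c4(1+|z|^2)^{-3/4}-10(L^2+|z|^2)^{-1}$, which is positive for large $L$. Also $\nabla\Lambda$ is bounded and $e^{H-\Lambda}\ge c\la z\ra^{20}$. So $h=|G|e^{-\Lambda}$ satisfies
\begin{equation}\label{PS}
|\nabla h|\ge e^{-\Lambda}(|G|+|\nabla G|)-Ch\ge c\la z\ra^3-Ch\quad\text{off }Z .
\end{equation}
Thus $|\nabla h|\ge c_0$ on $\{0<h\le c_0\}$ for some $c_0>0$. We perturb $\Lambda$ on $\{h>c_0/2\}$ by a function small in the strong $C^2$ topology. This preserves the properties above and makes all critical points of $h$ off $Z$ nondegenerate.

At such a point $\log h=\log|G|-\Lambda$ has negative definite Levi form. A real subspace on which its Hessian is nonnegative therefore contains no complex line, and has dimension at most two. So the stable manifolds of these points under the flow of $-\nabla h^2$ have dimension at most two. There are countably many of them, and the complement $Y$ of their union in $\IR^4$ is connected.

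By \eqref{PS}, on each sublevel set $|\nabla h|$ is bounded below outside a compact set disjoint from $Z$. Every trajectory is therefore bounded, and converges either to a critical point off $Z$ or to a point of $Z$. A trajectory starting where $h\le c_0$ has length at most $h/c_0$. Hence the basins of the components of $Z$ are open. They partition $Y$, so there is only one component.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:u}]
The entire function $D=G^*V+GV^*+\tau VV^*$ vanishes on $\IZ^2$. We first show that $D\equiv0$.

Fix a rational $x_2$ and suppose that $D(\cdot,x_2)$ vanishes on $\IZ$. By its growth, $D(z_1,x_2)=p(z_1)\sin\pi z_1$ for a real polynomial $p$. We claim $p=0$.

If $\tau>0$, then $\tau D\ge-|G|^2$ at real points. Along each of the progressions $\frac12+2\mathbb N$ and $\frac32+2\mathbb N$, the sequence $G(\cdot,x_2)$ is stationary Gaussian with a spectral density. It is therefore ergodic, and $\liminf|G|=0$. If $p\ne0$, then eventually $D\le-c$ along one of the two progressions, a contradiction.

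Now let $\tau=0$. On $\IR^2$, $V$ is recovered from its samples by a Schwartz kernel, so $\int|V(x,x_2)|^2\la x\ra^{-3/2}dx<\infty$. Hence $V(z_1,x_2)e^{\im\pi z_1/2}(z_1+\im)^{-3/4}$, which grows polynomially in the upper half plane, lies in the Hardy space $H^2$. The lower half plane is treated in the same way, and we obtain
\[
|V(\pm\im y,x_2)|\le Cy^{1/4}e^{\pi y/2},\qquad y\ge1 .
\]
Since $\IE|G(\pm\im y,x_2)|^2\le Ce^{\pi y}/y$, almost surely $|G(\pm\im y,x_2)|\le y^{-1/3}e^{\pi y/2}$ for all large $y=2^k$. So $p(\im2^k)\to0$, and again $p=0$.

Apply the claim to all integers $x_2$, and then, with the coordinates exchanged, to all rational $x_1$. This gives $D\equiv0$. The exceptional events do not depend on $V$ or $\tau$.

Since $Z$ is a connected complex manifold, a product of entire functions vanishes on $Z$ only if one factor does. If $\tau>0$, then $X=G+\tau V$ satisfies $XX^*=GG^*$. By Lemma \ref{lem:div}, $X$ or $X^*$ equals $PG$ for a polynomial $P$. Then $PP^*=1$, so $P$ is constant, as required.

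If $\tau=0$, then $G^*V$ vanishes on $Z$. If $G^*$ did, the preceding argument would make $\bar G/G$ constant on $\IR^2$, which has probability zero. So $V=PG$. A nonconstant $P$ grows at least linearly along some lattice line parallel to an axis, and along that line $\limsup|G|>0$. This contradicts $\sum|V|^2\varpi<\infty$.
\end{proof}

\section{Near-solutions of one diffraction pattern}\label{sec:one}

In this section $\psi$ is one of the exit waves and $G=\Phi\psi$. Thus $\psi$ has fixed moduli in $[\kappa^{-2},1]$ and independent uniform phases, and $G$ is stationary on $\IZ^2$.

For $K\ge4$ and $\rho>0$, call $a$ a {\em $(K,\rho)$-perturbation} of $\psi$ if it is supported within $\ell^\infty$ distance $m/K$ of $\cM$ and
\[
\|a\|\le\rho,\qquad \big\||G+\Phi a|-|G|\big\|\le\rho/K .
\]
The condition becomes stronger as $K$ grows.

The norm $\|G\|_8$ has bounded mean and is $CM^{-1/4}$-Lipschitz in the phases. So $\|G\|_8\le C$ w.o.p., which we assume from now on. For $E\subset\cL$ and a $(K,\rho)$-perturbation $a$, it follows that
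\begin{equation}\label{ui}
\|1_EG\|\le C\dens(E)^{3/8},\qquad\|1_E\Phi a\|\le C\dens(E)^{3/8}+\rho/K .
\end{equation}

\subsection{Local structure}

Partition $\{0,\dots,M-1\}$ into intervals of lengths between $R$ and $2R$. Their products $D$ are the {\em $R$-cells}. Write $\omega_D=\dens(D)$, and let $\|\cdot\|_D$ and $\la\cdot,\cdot\ra_D$ refer to the average over $D$.

\begin{lem}\label{lem:cell}
Let $\eta>0$ and let $R\ge1/\eta$ be an integer. There is $K$ such that, for large $m$, each $R$-cell carries a function $\chi_D(G)\in[0,1]$ with the following properties. Call $D$ {\em good} if $\chi_D<1$.
\begin{enumerate}
\item $\chi_D$ is a $K$-Lipschitz function of the values of $G$ within distance $K$ of $D$, and $\IE\chi_D\le C\eta^2$.
\item On a good cell, $\|G\|_D\le1$ and $\|\alpha G+\beta\bar G\|_D\ge c(|\alpha|+|\beta|)$ for all $\alpha,\beta\in\IC$.
\item Let $\Pi$ be the orthogonal projection onto the arrays that lie in $\spn\{G,\bar G\}$ on each good cell. Every $(K,\rho)$-perturbation satisfies $\|\Phi a-\Pi\Phi a\|\le\eta\rho$.
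\end{enumerate}
\end{lem}

\begin{proof}
By stationarity we place a corner of $D$ at the origin. Let $\ep=c\eta/R$ and $\mathcal N(U)^2=\sum_{\IZ^2}|U|^2\varpi$. For $L\ge2R$, let $\mathcal B_L$ be the set of arrays $\Gamma$ on $[-L,L]^2$ such that
\begin{equation}\label{bad}
\dist_D(U,\spn\{\Gamma,\bar\Gamma\})>\ep\,\mathcal N(U)+L\,\big\||\Gamma+U|-|\Gamma|\big\|_{\ell^2([-L,L]^2)}
\end{equation}
for some trigonometric polynomial $U$ with frequencies in $[-\frac14-\frac1L,\frac14+\frac1L]^2$. We claim that, for all large $L$,
\begin{equation}\label{claim}
\IP(\dist_{\ell^2}(G,\mathcal B_L)<1/L)\le\eta^2
\end{equation}
for all $m\ge L$, all admissible moduli of $\psi$ and all shapes of $D$.

Suppose not, and take counterexamples with $L\to\infty$. Along a subsequence $D$ is fixed, and $M^{-2}\sum_j|\psi(j)|^2\delta_{(j-o)/M}$ converges weakly to a density $\varrho$ as in Section \ref{sec:u}. By the central limit theorem and Skorokhod's representation, we may assume that the fields converge almost surely, pointwise on $\IZ^2$, to the Gaussian field $G_\infty$ of that section.

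With probability at least $\eta^2$, the event in \eqref{claim} occurs for infinitely many $L$. Fix such an outcome for which Theorem \ref{thm:u} holds. We obtain $\Gamma_L\to G_\infty$ and $U_L=\tau_LV_L$ satisfying \eqref{bad}, with $\tau_L>0$ and $\mathcal N(V_L)=1$. Pass to a subsequence such that $V_L\to V$ pointwise and $\tau_L\to\tau\in[0,\infty]$. Then $V$ has spectrum in $\Omega$, $\mathcal N(V)\le1$, and
\[
\dist_D(V,\spn\{G_\infty,\bar G_\infty\})\ge\ep .
\]
The left side of \eqref{bad} is at most $C'\tau_L$, so $(|\Gamma_L+\tau_LV_L|-|\Gamma_L|)/\tau_L\to0$ pointwise. If $\tau=\infty$, this gives $V=0$. Otherwise it gives \eqref{eq:u}. Both are contradictions, and \eqref{claim} follows.

Next, $\|G\|_D^2-\|\psi\|^2$ and $\la G,\bar G\ra_D$ have second moments at most $2/|D|$, by orthogonality of monomials in the phases and Parseval's identity. So the sum of their moduli is at most $\|\psi\|^2/4$ except with probability $C/R^2$. Enlarge $\mathcal B_L$ by the arrays for which this sum exceeds $\|\psi\|^2/2$. Fix a large $L$ and put
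\[
\chi_D=(1-L\dist_{\ell^2}(G,\mathcal B_L))_+ .
\]
Then (1) and (2) hold.

Finally let $K\ge L$. On a good cell, \eqref{bad} fails for $\Gamma=G$ and $U=\Phi a$. Squaring and summing with the weights $\omega_D$ gives $\|\Phi a-\Pi\Phi a\|\le CR\ep\rho+CRL^2\rho/K$. This proves (3) for large $K$.
\end{proof}

\subsection{The sparse part}

Lemma \ref{lem:cell} says nothing on the bad cells, and a small perturbation may be concentrated on very few cells. We now show that a part concentrated on the detector is spread out in the object domain, scale by scale.

Given $A_0$, put $A_l=A_0^{2^l}$. An array $u$ is {\em tame of depth} $B$ if $u=\sum u_l$, summed over the $l\ge0$ with $A_l\le\min(B,M)$, where every subsum has norm at most $2$ and
\begin{equation}\label{tame}
\|\Phi u_l\|_1\le2A_l^{-1/2},\qquad\big\|u_l1_{\{|u_l|>2A_l^{1/10}\}}\big\|\le A_l^{-1/70}.
\end{equation}

For $A=A_l$, write $\ep=A^{-1/10}$ and $\cK_A=\{v:\|v\|\le1,\ \|v\|_1\le\ep\}$. The next lemma uses Maurey's sampling method, as in the study of restricted isometries \cite{RV,Bou}.

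\begin{lem}\label{lem:maurey}
Take $\Pi$ from Lemma \ref{lem:cell} with $R=\lceil1/\eta\rceil$, and let $A_0$ be large in terms of $\eta$. Then w.o.p., for every $A=A_l\le M$, every power of two $\ell\in[A^{1/2},A^3]$ and every $V\in\Phi\cK_A$,
\[
\sum_{\ell\le\|V\|_D<2\ell}\omega_D\|\Pi V\|_D^2\le C\eta^2\sum_{\ell/2\le\|V\|_D\le3\ell}\omega_D\|V\|_D^2+C\ep^{1/3}.
\]
\end{lem}

\begin{proof}
Here $C',c'$ do not depend on $A_0$. Since $|V|\le\ep M$, we may assume $\ell\le\ep M$. Fix a Lipschitz function $0\le\varphi\le1$, equal to $1$ on $[1,2]$ and supported in $[\frac12,3]$. With $\hat G=G/\max(1,\|G\|_D)$, put
\[
h_D(V)=\varphi(\|V\|_D/\ell)\Big(\chi_D\|V\|_D^2+|\la V,\hat G\ra_D|^2+|\la V,\overline{\hat G}\ra_D|^2\Big),\qquad F(V)=\sum_D\omega_Dh_D(V).
\]
By Lemma \ref{lem:cell}(2), the left side of the assertion is at most $CF(V)$. For fixed $V$ we have $\IE|\la V,G\ra_D|^2\le\|V\|_D^2/|D|$, because $|\psi|\le1$, and likewise for $\bar G$. So $\IE F(V)$ is bounded by the first term on the right. It remains to show that $F-\IE F\le C\ep^{1/3}$ uniformly in $V$.

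The array $V/(2\ep M)$ is a convex combination of $0$ and the $4M^2$ arrays $\im^ke^{-2\pi\im(j-o)\cdot z/M}$. Draw $N=\lceil\ep M^2/\ell^2\rceil$ independent samples from this combination, and let $\tilde V$ be $2\ep M$ times their mean. By Hoeffding's inequality, each $\tilde V(z)-V(z)$ is subgaussian with variance parameter $C\ep\ell^2$. For every $G$,
\[
|h_D(V)-h_D(\tilde V)|\le C\ell\|V-\tilde V\|_D\big(1_{\{\|V\|_D\ge\ell/4\}}+1_{\{\|V-\tilde V\|_D\ge\ell/4\}}\big).
\]
The $\omega_D$-weighted sum of the right sides has sampling mean at most $C\sqrt\ep+C'\ell^2e^{-c/\ep}$. This is at most $C\sqrt\ep$, since $\ell\le\ep^{-30}$. Choose a sample for which the sum does not exceed its mean. Then $|F(V)-F(\tilde V)|\le C\sqrt\ep$ for every $G$, and the cells with $\|\tilde V\|_D\ge\ell/2$ have total density at most $C/\ell^2$.

For such a $\tilde V$, the sum $F(\tilde V)$ has at most $CM^2/\ell^2$ nonzero terms. Each is $C'\ell^2M^{-2}$-Lipschitz in boundedly many nearby values of $G$. So $F(\tilde V)$ is $C'\ell/M$-Lipschitz in the phases. By \eqref{conc}, it deviates from its mean by more than $\ep^{1/3}$ with probability at most $4\exp(-c'N\ep^{-1/3})$.

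The number of possible $\tilde V$ is at most $\binom{4M^2+N}{N}\le\exp(CN\log(1/\ep))$. For large $A_0$ the union bound is at most $4e^{-N}$. Finally $N\ge\max(\ep^{-1},\ep^{61}M^2)\ge M^{1/31}$, and there are at most $C\log M$ pairs $(A,\ell)$.
\end{proof}

\begin{prop}\label{prop:tame}
Given $\eta$ and a sufficiently large $A_0$, there are $\delta,K,\rho_0>0$ such that w.o.p.\ the following holds. Let $a$ be a $(K,\rho)$-perturbation with $\rho\le\rho_0$, and let $E\subset\cL$ have density at most $\delta$. Then there are a set $E'\supset E$ of density at most $\eta^3$ and a tame array $u$ of depth $\rho^{-2}$ with
\[
1_{E'}\Phi a/\rho=\Phi u+O(\eta).
\]
\end{prop}

\begin{proof}
Use the cells of Lemma \ref{lem:maurey}, and let $E'$ be the union of those meeting $E$. Choose $\delta$ so that $\dens(E')\le\eta^3/A_0^2$. By Lemma \ref{lem:cell}(3), $W=1_{E'}\Pi\Phi a/\rho$ is within $\eta$ of $1_{E'}\Phi a/\rho$. Also $\|W\|\le1$, so $|W|\le M$.

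The cells with $\|W\|_D<A_0$ contribute $O(\eta)$ to $W$. Those with $\|W\|_D>\rho^{-2}$ have density at most $\rho^4$. By \eqref{ui} they contribute $O(\rho^{1/2}+1/K)$, which we make $O(\eta)$. Hence $W=\sum w_l+O(\eta)$, where $w_l$ is the restriction of $W$ to the cells with $A_l\le\|W\|_D<A_l^2$, and $A_l\le\min(\rho^{-2},M)$.

Fix $A=A_l$ and $V\in\Phi\cK_A$. In $\la w_l,V\ra=\la w_l,\Pi V\ra$, the cells with $\|V\|_D<2A^{1/2}$ contribute at most $2A^{-1/2}$. Those with $\|V\|_D>A^3$ contribute at most $A^{-1}$. Let $e$ be the restriction of $V$ to the cells with $A^{1/2}/2\le\|V\|_D\le3A^3$. Summing Lemma \ref{lem:maurey} over $\ell$ gives, for large $A_0$,
\[
|\la w_l,V\ra|\le C_1\eta\|w_l\|\,\|e\|+\tfrac12\ep^{1/7}.
\]
The array $p=C_1\eta\|w_l\|\,e/\max(\|e\|,A^{-1})$ therefore satisfies $\Re\la w_l-p,V\ra\le\ep^{1/7}$. It lies in the compact convex set
\[
\mathcal P_l=\{p:\ \|p\|\le C_1\eta\|w_l\|,\quad\|p\|_1\le A^{-1/2},\quad\|p\|_\infty\le A^5\}.
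\]
The set $\cK_A$ is also compact and convex. By the minimax theorem, a single $p_l\in\mathcal P_l$ works for all $V$.

Put $u_l=\Phi^{-1}(w_l-p_l)$. The first bound in \eqref{tame} holds because $\|w_l\|_1\le A^{-1}$. The set $\{|u_l|>2/\ep\}$ has density at most $\ep^2$, so the normalized restriction of $u_l$ to it lies in $\cK_A$. Testing against this restriction gives the second bound.

It remains to sum the corrections. For $l'\ge l+5$ we have $|\la p_l,p_{l'}\ra|\le A_l^5A_{l'}^{-1/2}\le A_{l'}^{-1/3}$. So every subsum of the $p_l$ has squared norm at most
\[
9C_1^2\eta^2\sum_l\|w_l\|^2+2\sum_{l}lA_l^{-1/3}\le C\eta^2 .
\]
The $w_l$ have disjoint supports. Hence $u=\sum u_l$ is tame and $\Phi u=W+O(\eta)$.
\end{proof}

\section{Near-solutions of four diffraction patterns}\label{sec:four}

A {\em quadruple} consists of four positions $t_0$, $t_1=t_0+s$, $t_2=t_0+v$, $t_3=t_0+s+v$. Here $t_1$ follows $t_0$ in its row and $t_2\ne t_0$ lies in the column of $t_0$, or the same holds with rows and columns exchanged. Write $\psi_i=\psi_{t_i}$ and $G_i=\Phi\psi_i$. Let $S=\cM\cap(\cM+s)$, and put $S_0=S_2=S$ and $S_1=S_3=S-s$. For four arrays $y=(y_i)$, define on $S$
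\[
Q(y)(j)=y_0(j)\,y_3(j-s)-y_2(j)\,y_1(j-s).
\]
The exit waves of every estimate, and their common translates, satisfy $Q(y)=0$. We write $Q(\psi+a)=Q'(a)+Q(a)$, where $Q'$ is linear in $a$.

\subsection{Convolutions and twin images}

Let $\sigma$ range over the pairs $(d,\pm)$ with $|d|_\infty\le\ep m$. Put $\psi^{(d,+)}=\psi(\cdot-d)$ and $\psi^{(d,-)}=\check\psi(\cdot-d)$. For a kernel $k$, put $k*\psi=\sum_\sigma k(\sigma)\psi^\sigma$. Let $\Delta$ be the set of pairs $((d,+),(d,+))$. For four kernels define
\[
\mathfrak q(k)^2=\sum_{(\sigma,\sigma')\notin\Delta}\big(|k_0(\sigma)k_3(\sigma')|^2+|k_2(\sigma)k_1(\sigma')|^2\big)+\sum_{(\sigma,\sigma)\in\Delta}|k_0(\sigma)k_3(\sigma)-k_2(\sigma)k_1(\sigma)|^2 .
\]

\begin{lem}\label{lem:moment}
Let $\ep\le c$, and let $y_i=k_i*\psi_i$ with fixed kernels. For at least half of the points $j\in S$,
\[
\IE Q(y)(j)=0\qquad\text{and}\qquad\IE|Q(y)(j)|\ge c\,\mathfrak q(k).
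\]
\end{lem}

\begin{proof}
Let $f_i=f(\cdot+t_i)$ on $\cM$, and let $j'=j-s$. Then
\begin{gather*}
Q(y)(j)=\sum_{\sigma,\sigma'}\mu^\sigma(j)\mu^{\sigma'}(j')\,b_{\sigma\sigma'},\\
b_{\sigma\sigma'}=k_0(\sigma)k_3(\sigma')f_0^\sigma(j)f_3^{\sigma'}(j')-k_2(\sigma)k_1(\sigma')f_2^\sigma(j)f_1^{\sigma'}(j').
\end{gather*}
Discard the $j$ within $C\ep m$ of the boundary of $S$ or of one of the points $o$, $o+s/2$, $o+s$. For the remaining $j$, the factors $\mu^\sigma(j)$ and $\mu^{\sigma'}(j')$ come from distinct pixels of $\cM$. Given $f$, the sum is then a bilinear form in two independent families of uniform phases. It has mean zero. By Khintchine's inequality, its mean modulus is at least $c\sqrt X$, where $X=\sum|b_{\sigma\sigma'}|^2$.

Relative to $t_0$, the factor $f_0^\sigma(j)$ uses the object pixel $j-d$ or $2o-j+d$. The factor $f_1^{\sigma'}(j')$ uses $j-d'$ or $2o-j+2s+d'$. The factors $f_2^\sigma(j)$ and $f_3^{\sigma'}(j')$ use the same pixels shifted by $v$. The vectors $v$, $2s$ and $2s\pm v$ are at distance at least $m/\kappa$ from $n\IZ^2$; here we use $n\ge3m/2$.

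So when $\sigma$ and $\sigma'$ have the same sign, the four pixels are distinct unless $(\sigma,\sigma')\in\Delta$. When the signs differ, they are distinct unless $j$ lies within $C\ep m$ of one of boundedly many points. We discard these $j$ too. For small $\ep$, half of $S$ remains.

Each object pixel has variance at least $c$. If the four pixels are distinct, conditioning on all but one of them gives
\[
\IE|b_{\sigma\sigma'}|^2\ge c\big(|k_0(\sigma)k_3(\sigma')|^2+|k_2(\sigma)k_1(\sigma')|^2\big).
\]
On $\Delta$, the two products of object pixels coincide. Hence $\IE X\ge c\,\mathfrak q^2$, while always $X\le2\mathfrak q^2$. It follows that $\IE\sqrt X\ge c\,\mathfrak q$.
\end{proof}

\begin{prop}\label{prop:kernel}
Given $\eta$ and $\delta\le\eta^3$, there is $K\ge1/\eta$ such that w.o.p.\ the following holds. Let $\rho\le3$, and let $a_i$ be $(K,\rho)$-perturbations of $\psi_i$ with $Q(\psi+a)=0$. Then
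\[
\psi_i+a_i=c_i\psi_i(\cdot-d)+\Phi^{-1}(1_{E_i}\Phi a_i)+O(\eta\rho),\qquad c_0c_3-c_1c_2=O(\eta\rho),
\]
for some $|d|_\infty\le\delta m$, some $c_i\in\IC$ and some sets $E_i$ of density at most $\delta$. If $\rho\le c$, then $d=0$ and $c_i=1+O(\rho)$.
\end{prop}

\begin{proof}
{\em Step 1: decomposition.} Let $T_1=1/\delta$ and $T_{l+1}=T_l^3$ for $l\le\lceil4/\eta^2\rceil$. Apply Lemma \ref{lem:cell} with an accuracy $\eta'$ that is small, and a cell size $R$ that is large, in terms of the last $T_l$. By \eqref{conc} applied to $\sum\omega_D\chi_D$, w.o.p.\ the bad cells have density at most $C\eta'^2$.

Let $U_i=\Phi a_i/\rho$. By the pigeonhole principle there is $T=T_l$ such that, for every $i$, the cells with $T<\|U_i\|_D\le T^3$ contribute at most $\eta$ to $U_i$ in norm. Let $E_i$ consist of the bad cells and the cells with $\|U_i\|_D>T^3$. Then $\dens(E_i)\le2T^{-6}$. With $W_i=1_{E_i}U_i$, Lemma \ref{lem:cell} gives
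\begin{equation}\label{dec}
U_i=\theta_iG_i+\theta_i'\bar G_i+W_i+O(\eta).
\end{equation}
Here each multiplier $\theta$ is constant on cells, with $\|\theta\|_\infty\le CT$ and $\|\theta\|\le C$.

A unit cyclic shift changes $\theta$ by $O(TR^{-1/2})$. So its Fej\'er mean of degree $\lfloor T^{-3}m\rfloor$ differs from it by $O(T^4R^{-1/2})$, and obeys the same two bounds. Since $\|G_i\|_4\le C$ and $R$ is large, \eqref{dec} remains true when the multipliers are replaced by these means.

{\em Step 2: passing to expectations.} Consider all parameters $p=(\rho,\theta_i,\theta_i',W_i)$ of the following kind: $0<\rho\le3$; the multipliers have degree at most $T^{-3}m$ and obey the two bounds; and $\|W_i\|\le1$, with support of density at most $2T^{-6}$. Put
\[
u_i=\Phi^{-1}(\theta_iG_i+\theta_i'\bar G_i+W_i),\qquad F(p)=\|Q'(u)+\rho Q(u)\|_1=\rho^{-1}\|Q(\psi+\rho u)\|_1 .
\]
The function $F$ is $CT^2/M$-Lipschitz in the phases. It is $CT^2$-Lipschitz in $p$, using the sup norm for the multipliers. The parameters have an $\eta T^{-2}$-net of cardinality $\exp(CM^2T^{-6}\log T)$. A deviation of size $\eta$ at a net point has probability at most $4\exp(-c\eta^2M^2T^{-4})$. Since $T\ge\eta^{-3}$, w.o.p.\ $\IE F(p)\le F(p)+C\eta$ for all $p$ and all $T=T_l$.

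Since $\IE\|\theta G_i\|^2\le\|\theta\|^2$, the same argument gives w.o.p.
\begin{equation}\label{mult}
\|\theta G_i\|\le\|\theta\|+C\eta\rho\qquad\text{whenever }\deg\theta\le T^{-3}m\text{ and }\|\theta\|_\infty\le CT\rho .
\end{equation}

For the parameter found in Step 1, $u=a/\rho+O(\eta)$, so $F(p)\le C\eta$. Hence $\IE F(p)\le C\eta$, where $p$ is frozen and the phases are drawn afresh. Write $\psi_i+\rho u_i=y_i+w_i$, where $y_i=k_i*\psi_i$ and $w_i=\rho\Phi^{-1}W_i$. The kernel $k_i$ consists of the Fourier coefficients of $1+\rho\theta_i$ and $\rho\theta_i'$. It is within $C\rho$ in $\ell^2$ of the unit mass at $(0,+)$.

The symmetry $\mu\mapsto-\mu$ reverses the sign of $y$ and fixes $w$. So $\IE|Q(y)+Q(w)|\le\IE|Q(y+w)|$ pointwise. Where $\IE Q(y)=0$, this implies $\IE|Q(y)|\le2\IE|Q(y+w)|$. Lemma \ref{lem:moment} now gives $\mathfrak q(k)\le C\eta\rho$.

{\em Step 3: the kernels are point masses.} We have $c\le\|k_i\|_{\ell^2}\le C$. This is clear when $\rho$ is below a small constant. Otherwise \eqref{ui} gives $w_i=O(\eta)$, so $\|k_i*\psi_i\|\ge\|\psi_i\|-C\eta$, and \eqref{mult} gives the lower bound.

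Regard $|k_i|^2/\|k_i\|_{\ell^2}^2$ as probability distributions. By the first sum in $\mathfrak q$, independent samples from those with $i=0,3$ form a pair in $\Delta$ with probability at least $1-C\eta^2\rho^2$. So $k_0$ and $k_3$ are within $C\eta\rho$ of point masses at a common index $(d,+)$. The same holds for $k_1$ and $k_2$. The second sum in $\mathfrak q$ forces the two indices to agree. It also bounds $c_0c_3-c_1c_2$, where $c_i=k_i(d,+)$.

For small $\rho$ the index must be $(0,+)$, and $c_i=1+O(\rho)$. In all cases, deleting the coefficient $c_i$ leaves multipliers bounded by $CT\rho$. So \eqref{mult} gives $k_i*\psi_i=c_i\psi_i(\cdot-d)+O(\eta\rho)$.
\end{proof}

\begin{cor}\label{cor:coarse}
Given $\ep$, there is $r_*>0$ such that w.o.p.\ the following holds. If an estimate has $r_t\le r_*$ at the four positions, then there is $d$ with $|d|_\infty\le\ep m$ and $\min_{|\alpha|=1}\|y_t-\alpha\psi_t(\cdot-d)\|\le\ep$ at all four.
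\end{cor}

\begin{proof}
Apply Proposition \ref{prop:kernel} to $a_i=y_{t_i}-\psi_i$, with $\rho=3$, $\eta=c\ep$, $\delta=\eta^3$ and $r_*=1/K$. The sparse term is $O(\eta)$ by \eqref{ui}. Comparing norms gives $|c_i|=1+O(\eta)$.
\end{proof}

\subsection{Removing the sparse part}

\begin{lem}\label{lem:chain}
If $A_0$ is large, then w.o.p.\ all tame arrays $u_0,\dots,u_3$ satisfy
\[
\sum_i\|1_{S_i}u_i\|^2\le C\|Q'(u)\|^2+CA_0^{-1/70}.
\]
\end{lem}

\begin{proof}
With $\phi=f(j+t_0)$ and $\phi'=f(j+t_2)$,
\[
Q'(u)(j)=\mu(j-s)\big(\phi'u_0(j)-\phi u_2(j)\big)+\mu(j)\big(\phi u_3(j-s)-\phi'u_1(j-s)\big).
\]
The four random factors are independent. So $\IE\|Q'(u)\|^2\ge c\sum\|1_{S_i}u_i\|^2$ for fixed $u$. The difference $\|Q'(u)\|^2-\IE\|Q'(u)\|^2$ is a sum of sixteen terms $\beta(u_i,u_{i'})$. Up to shifts of the arguments by $s$, each has the form
\[
\beta(x,x')=M^{-2}\sum_{j\in S}\zeta(j)x(j)\overline{x'(j)} .
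\]
Here $\zeta(j)$ is a bounded, centered, Lipschitz function of four phases, and each phase enters at most two of the $\zeta(j)$.

Fix $A=A_l\le M$, and let $\mathcal U=\{x:\|x\|\le2,\ \|\Phi x\|_1\le4A^{-1/2}\}$. For $x\in\mathcal U$, the entries of $\Phi x$ exceeding $A^{2/5}$ have density at most $4A^{-4/5}$. The other entries have norm at most $2A^{-1/20}$. So $\mathcal U$ has a $CA^{-1/20}$-net of cardinality $\exp(CM^2A^{-4/5}\log A)$.

Let $[x]$ be the pointwise projection of $x$ onto the disc of radius $2A^{1/10}$. The centered variable $\beta([x],x')$ is $C$-Lipschitz on $\mathcal U^2$, and $CA^{1/10}/M$-Lipschitz in the phases. By \eqref{conc}, it is at most $CA^{-1/20}$ on all of $\mathcal U^2$, except with probability $4\exp(-cM^2A^{-3/10})$. The same holds for $\beta(x,[x'])$.

Now let $x=\sum x_l$ and $x'=\sum x_l'$ be tame. Write
\[
\beta(x,x')=\sum_l\beta\Big(x_l,\sum_{l'\ge l}x'_{l'}\Big)+\sum_l\beta\Big(\sum_{l'>l}x_{l'},\,x'_l\Big).
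\]
All arguments of the $l$-th terms lie in $\mathcal U$ for $A=A_l$. By \eqref{tame}, replacing $x_l$ by $[x_l]$, or $x_l'$ by $[x_l']$, costs $CA_l^{-1/70}$. Summing over $l$ finishes the proof.
\end{proof}

Let $a_i^\perp$ denote the component of $a_i$ orthogonal to $\IC\psi_i$.

\begin{prop}\label{prop:fine}
Given $\eta$, there are $K$ and $\rho_0$ such that w.o.p.\ the following holds. Let $\rho\le\rho_0$, and let $a_i$ be $(K,\rho)$-perturbations with $Q(\psi+a)=0$. Then
\[
\|1_{S_i\cup E}\,a_i^\perp\|\le C\eta\rho
\]
for every $i$ and every set $E$ of density at most $\rho$.
\end{prop}

\begin{proof}
Choose $A_0\ge\eta^{-140}$ large enough for Proposition \ref{prop:tame} and Lemma \ref{lem:chain}. Then take $\delta\le\eta^3$ from Proposition \ref{prop:tame}. Take $K$ large enough for it and for Proposition \ref{prop:kernel}, and take $\rho_0$ small.

By Proposition \ref{prop:kernel}, $\Phi a_i/\rho=b_iG_i+O(\eta)$ off $E_i$. Here the numbers $b_i=(c_i-1)/\rho$ are bounded, and $b_0+b_3-b_1-b_2=O(\eta)$. Enlarge $E_i$ to $E_i'$ by Proposition \ref{prop:tame}. Since $1_{E_i'}G_i=O(\eta)$, we obtain tame arrays $u_i$ of depth $\rho^{-2}$ with
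\begin{equation}\label{fine}
a_i/\rho=b_i\psi_i+u_i+O(\eta),\qquad a_i^\perp/\rho=u_i+O(\eta).
\end{equation}

By \eqref{tame} and the depth bound, $u_i$ is within $C\eta$ of an array bounded by $C\rho^{-1/5}$. In particular $\|1_Eu_i\|\le C\eta+C\rho^{3/10}\le C\eta$.

It also follows that $a=a'+a''$, with $|a'|\le C\rho^{4/5}$ and $a''=O(\eta\rho)$. Let $|a|$ denote the length of the vector of the four entries occurring in $Q(a)(j)$. Since $Q'(a)=-Q(a)$,
\[
|Q'(a)|\le C\min(|a|,|a|^2)\le C(|a''|+|a'||a|).
\]
So $Q'(a)=O(\eta\rho)$. By \eqref{fine} and the relation among the $b_i$, we get $Q'(u)=O(\eta)$. Lemma \ref{lem:chain} gives $1_{S_i}u_i=O(\eta)$.
\end{proof}

\section{Stability of ptychographic solution}

\subsection{Exit waves}

\begin{thm}\label{thm:main}
Under the assumptions of Section \ref{sec:scheme}, there is $C=C(\kappa)$ such that the following holds with probability at least $1-Cq^3\exp(-m^{1/40})$. For every estimate $(\nu,g)$ there is $d\in\IZ^2$ with $|d|_\infty\le\min(m/4,Cmr^2)$ and
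\begin{equation}\label{main}
q^{-2}\sum_t\min_{|\alpha|=1}\|y_t(\cdot+d)-\alpha\psi_t\|^2\le Cr^2 .
\end{equation}
\end{thm}

\begin{proof}
Fix a small $\eta=\eta(\kappa)$, and take $K,\rho_0$ from Proposition \ref{prop:fine}. Let $\ep\le\min(1/K,c\rho_0)$ be small, and take $r_*\le c\rho_0/K$ from Corollary \ref{cor:coarse}. We assume the conclusions of both results for all quadruples, of which there are at most $2q^3$. By \eqref{conc}, we may also assume that distinct translates of each $\psi_t$ have inner product at most $\|\psi_t\|^2/2$ in modulus.

{\em Step 1: a common translation.} Say that $t$ has {\em label} $d$ if $|d|_\infty\le\ep m$ and $y_t$ is within $\ep$ of a unimodular multiple of $\psi_t(\cdot-d)$. A position has at most one label. Call $t$ {\em quiet} if the residual is at most $r_*$ at $t$ and at its two successors. The fraction $\beta$ of positions that are not quiet is at most $3r^2/r_*^2$. By Corollary \ref{cor:coarse}, two distinct quiet positions in the same row or column have a common label.

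Choose indices $(k,l)$ and $(k',l')$ independently and uniformly. Then choose $l''\notin\{l,l'\}$ and $k''\notin\{k,k'\}$ uniformly, which is possible since $q\ge3$. Each point of the path
\[
(k,l),\ (k,l''),\ (k,l'),\ (k'',l'),\ (k',l')
\]
is uniformly distributed. So the endpoints have a common label with probability at least $1-5\beta$. Hence some $d$ labels a fraction at least $1-5\beta$ of the positions. If $5\beta\ge1$, take $d=0$.

{\em Step 2: the local estimate.} Write $y_t(\cdot+d)=\alpha_t(\psi_t+a_t)$, where $\alpha_t$ attains the minimum in \eqref{main}, and put $e_t=\|a_t\|$. The component of $\psi_t+a_t$ along $\psi_t$ is a nonnegative multiple of $\psi_t$. Since $|\|y_t\|-\|\psi_t\||\le r_t$, we have
\begin{equation}\label{radial}
e_t\le r_t+2\|a_t^\perp\|,\qquad e_t\le2+r_t .
\end{equation}
On $\cM\setminus(\cM-d)$ we have $a_t=-\psi_t$. The margin $E=(\cM-d)\setminus\cM$ has the same size, so
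\begin{equation}\label{margin}
c|d|_\infty/m\le\dens(E)\le Ce_t^2\qquad\text{for every }t.
\end{equation}

Consider a quadruple whose positions all have label $d$ and residual at most $r_*$. Put $\lambda=\alpha_0\alpha_3/(\alpha_1\alpha_2)$. The four arrays $\lambda(\psi_0+a_0)$, $\psi_1+a_1$, $\psi_2+a_2$, $\psi_3+a_3$ satisfy $Q=0$. Comparing with $Q(\psi)=0$ in $\|\cdot\|_1$ gives $|\lambda-1|\le C\sum e_i$. So Proposition \ref{prop:fine} applies to them with
\[
\rho=C\sum_i e_i+K\sum_i r_i\le\rho_0 ,
\]
the case $\rho=0$ being trivial. By \eqref{margin}, $\dens(E)\le\rho$. The factor $\lambda$ does not change $|a_0^\perp|$. We conclude that $\|1_{S_i\cup E}\,a_i^\perp\|\le C\eta\rho$.

{\em Step 3: summation.} Given $t$, use two quadruples that take $t_2,t_3$ from the next row, one with $t_0=t$ and one with $t_1=t$. The steps are at most $m/2$, so the two corresponding sets $S_i$ cover $\cM$. Suppose that all six positions $t'$ involved have label $d$ and residual at most $r_*$. Then \eqref{radial} gives
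\[
e_t\le r_t+C\eta\sum_{t'}(e_{t'}+Kr_{t'}).
\]
The other $t$ form a fraction at most $Cr^2/r_*^2$, and for them we use $e_t\le2+r_t$. Squaring and averaging,
\[
q^{-2}\sum e_t^2\le C\eta^2q^{-2}\sum e_t^2+C(K^2+r_*^{-2})r^2 .
\]
The constant $C$ does not depend on $\eta$, so we may fix $\eta$ with $C\eta^2\le1/2$. This proves \eqref{main}. The bound on $d$ follows from \eqref{margin}.
\end{proof}

\subsection{Mask and object}

In the {\em perturbed scheme}, $q\ge6$ and the steps are independent and uniform on the integers in $[m/2-w,m/2]$, where $m/\kappa\le w\le m/4$. They are drawn before the mask and object phases.

An {\em ambiguity} is a function $\Gamma(x)=p(x)e^{\im\xi\cdot x}$ with $\xi\in\frac{2\pi}n\IZ^2$. For the minimalist scheme, $p$ may be any function with period $m/2$ in both variables, as in \cite{F}. For the perturbed scheme, $p$ must be constant.

\begin{thm}\label{thm:sep}
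Consider the minimalist or the perturbed scheme on the event of Theorem \ref{thm:main}. In the perturbed case, exclude a further event of probability at most $m^2e^{-cq}$. Then for every estimate with $|\nu|,|g|\le\kappa$ there are an ambiguity $\Gamma$ and a number $|\alpha|=1$ such that
\[
\|\nu(\cdot+d)-\Gamma\mu\|\le Cr,\qquad\Big(n^{-2}\sum_x|\Gamma(x)g(x+d)-\alpha f(x)|^2\Big)^{1/2}\le Cqr,
\]
where $d$ is as in Theorem \ref{thm:main}.
\end{thm}

\begin{proof}
We may assume that $r$ is small. By \eqref{margin}, the part of $\nu(\cdot+d)$ outside $\cM$ is $O(r)$. The functions $a=\nu(\cdot+d)/\mu$ on $\cM$ and $h=g(\cdot+d)/f$ are bounded, and
\begin{equation}\label{prod}
a\,h(\cdot+t)=\alpha_t+O(e_t)\quad\text{on }\cM .
\end{equation}
In particular $\|1_Sa\|\ge c$ on every overlap $S$. Eliminating $h$ between adjacent positions $t$ and $t+s$ gives
\begin{equation}\label{drift}
a=(\alpha_t/\alpha_{t+s})\,a(\cdot-s)+O(e_t+e_{t+s})\quad\text{on }S .
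\end{equation}
We claim that
\begin{equation}\label{char}
a(j)=p(j)e^{\im\xi\cdot j}+O(r)\quad\text{on }\cM
\end{equation}
for some $\xi\in\IR^2$ and some bounded $p$ of the permitted kind.

{\em Minimalist scheme.} In each direction choose an adjacent pair with $e_t+e_{t+s}\le Cr$, and define $\xi$ by $e^{\im\xi\cdot s}=\alpha_t/\alpha_{t+s}$. Let $p$ be the periodic extension of $ae^{-\im\xi\cdot j}$ from the first quadrant of $\cM$. Then \eqref{drift} gives \eqref{char}.

{\em Perturbed scheme.} We follow the idea of derandomized homomorphism testing \cite{SW}. For an integer $0\le u\le w/2$, let $I_u=\{0,\dots,m-u-1\}$. We first show that all functions $F$ on $I_u$ satisfy
\begin{equation}\label{exp}
\sum_{x\in I_u}|F(x)-\operatorname{mean}F|^2\le\frac Cq\sum_k\ \sum_{x,\,x+s_k\in I_u}|F(x+s_k)-F(x)|^2 .
\end{equation}
Join two points of $I_u$ if their distance is a possible step. Two points at distance at most $w/4$ have at least $w/2-2$ common neighbors. Since $w\ge m/\kappa$, chaining boundedly many such pairs proves \eqref{exp} with the right side replaced by its expectation.

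The $q$ quadratic forms on the right are independent and nonnegative, with norm at most $4$. Apply the matrix Chernoff bound \cite{Tr} on the complement of the constants. It shows that their average keeps half of the smallest eigenvalue of its expectation, except with probability $me^{-cq}$. So \eqref{exp} holds for all $u$ outside the excluded event. It extends to vector-valued $F$ coordinatewise.

Regard $a(x)=a(x,\cdot)$ as a vector with the normalized norm. For each $k$ choose the best row in \eqref{drift}. This gives unimodular $\lambda_k$ with $a(x+s_k)=\lambda_ka(x)+O(r)$, in mean square over $x$ and $k$. By \eqref{exp}, $a(x)\otimes\overline{a(x)}$ is within $Cr$ in mean square of its value at some $x_0$, and $\|a(x_0)\|\ge c$. Therefore $a(x)=b(x)a(x_0)+O(r)$ with $|b|=1$, and $b(x+s_k)=\lambda_kb(x)+O(r)$.

Next apply \eqref{exp} to $b(x+u)\overline{b(x)}$. For every $u\le w/2$ this gives $b(\cdot+u)=\gamma_ub+O(r)$ on $I_u$, with $|\gamma_u|=1$. Let $u_0=\lfloor w/2\rfloor$. After multiplying $b$ by a linear phase, we may assume $\gamma_{u_0}=1$. Then $b$ is within $Cr$ of a $u_0$-periodic unimodular function, all of whose autocorrelations have modulus at least $1-Cr^2$. The fourth powers of the moduli of its Fourier coefficients thus sum to at least $1-Cr^2$. So one coefficient carries all but $Cr^2$ of the energy.

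Hence $a$ is within $Cr$ of the subspace of arrays $e^{\im\xi_1j_1}v(j_2)$, for some $\xi_1$. The same holds in the other direction. The projections onto the two subspaces commute, which proves \eqref{char}.

{\em The object.} By \eqref{drift} and \eqref{char},
\[
|\alpha_t/\alpha_{t+s}-e^{\im\xi\cdot s}|\le C(e_t+e_{t+s}+r).
\]
Multiplying around the best row and the best column gives $|e^{\im n\xi_i}-1|\le Cqr$ for $i=1,2$. So we can move $\xi$ into $\frac{2\pi}n\IZ^2$ by a change of at most $Cr/m$. This preserves \eqref{char} and the last display.

The increments of $\alpha_te^{\im\xi\cdot t}$ are now $O(r)$ in mean square. By the Poincar\'e inequality on $\IZ_q^2$, this function is within $Cqr$ of a unimodular constant $\alpha$. Finally $\Gamma(j+t)=e^{\im\xi\cdot t}\Gamma(j)$, so \eqref{prod} and \eqref{char} give
\[
(\Gamma h)(\cdot+t)=\alpha_te^{\im\xi\cdot t}+O(e_t+r)\quad\text{on }\cM .
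\]
Summing the squares over $t$ proves the object bound.
\end{proof}

\section{Convergence rate bound}

Consider the minimalist scheme. Let $\mathbf G=(G_t)_t$, with squared norms averaged over $t$. Almost surely $\mathbf G$ has no zero entry. Let $\mathcal X$ be the set of fields $(\Phi y_t)_t$ of all estimates. The nonvanishing exit waves form the image of a homomorphism of complex algebraic tori. So $\mathcal X$ is a manifold near $\mathbf G$, with tangent space
\[
\mathcal T=\big\{\big(\Phi[\psi_t\,(a+h(\cdot+t))]\big)_t:\ a\in\IC^{\cM},\ h\in\IC^{\IZ_n^2}\big\}.
\]
Blind AP is the iteration $P_1P_2$, where $P_2Y=|\mathbf G|\sgn Y$ and $P_1$ is the nearest point map onto $\mathcal X$. Define
\[
\gamma=\max\big\{\|\Im(\overline{\sgn\mathbf G}\,U)\|:\ U\in\mathcal T,\ \|U\|=1,\ \Re\la U,\im\mathbf G\ra=0\big\}.
\]
For a phase mask, restricting to $a=0$ gives the quantity $\gamma$ of \cite{CF}.

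\begin{thm}\label{thm:gap}
For the minimalist scheme, almost surely on the event of Theorem \ref{thm:main},
\[
1-C/q^2\le\gamma\le1-c/q^2,
\]
with or without the restriction $a=0$. For each $0<\ep<1-\gamma^2$, blind AP started in $\mathcal X$ sufficiently near $\mathbf G$ reduces the distance to $\{e^{\im\theta}\mathbf G\}$ by the factor $\gamma^2+\ep$ at every step.
\end{thm}

\begin{proof}
Let $U$ be admissible in the definition of $\gamma$, and put $\rho=\|\Re(\overline{\sgn\mathbf G}\,U)\|$. Then $1-\gamma^2$ is the minimum of $\rho^2$. Apply Theorem \ref{thm:main} to $\nu=\mu(1+xa)$ and $g=f(1+xh)$, and let $x\downarrow0$. Then $r/x\to\rho$, and eventually $d=0$. We obtain real numbers $\theta_t$ with
\[
a+h(\cdot+t)=\im\theta_t+O(\rho)\quad\text{on }\cM,
\]
in mean square over $t$.

Subtract these relations at adjacent positions. In mean square, $\im(\theta_t-\theta_{t+s})$ is then within $C\rho$ of the mean of $a-a(\cdot-s)$ over $S$. That mean does not depend on $t$. The increments sum to zero, so it is $O(\rho)$. By the Poincar\'e inequality, $\theta_t$ is within $Cq\rho$ of a constant. Hence $1=\dist(U,\IR\,\im\mathbf G)\le Cq\rho$, which is the upper bound.

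For the lower bound we use a slowly varying phase, as in \cite{CF}. Take $a=0$ and $h(x)=\im(\cos(2\pi x_1/n)-b)$, with the real number $b$ chosen for orthogonality. This tangent vector has norm at least $c$. On each mask domain $h$ is within $C/q$ of an imaginary constant. So $\rho\le C/q$ after normalization.

Near $\mathbf G$ both projections are smooth, and their derivatives at $\mathbf G$ are the orthogonal projections onto the tangent spaces. So the derivative of $P_1P_2$ on $\mathcal T$ is symmetric. It fixes $\im\mathbf G$ and has norm $\gamma^2$ on the real orthogonal complement. Since $P_1P_2$ commutes with constant phase factors, the last assertion follows from Taylor's formula.
\end{proof}

\section{Conclusion and discussion}

For a random mask and a randomly phased object, both with moduli bounded above and below, we have shown that 50\% overlap determines the exit waves stably with no knowledge of the mask (Theorem \ref{thm:main}). For bounded estimates and up to the stated ambiguities, the mask is determined to the order of the noise and the object to $q$ times the noise (Theorem \ref{thm:sep}). For the minimalist scheme, not knowing the mask changes the spectral gap by at most a constant factor (Theorem \ref{thm:gap}).

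Three limitations remain. First, Lemma \ref{lem:cell} uses compactness, so the constants are not explicit. Second, we give no efficient method for finding an estimate with small residual. The neighborhood in Theorem \ref{thm:gap} may depend on $m$, and $P_1$ is itself a bilinear least squares problem. Third, objects with dark regions are not covered.

\appendix
\section{Twin image and other obstructions}\label{sec:app}

\noindent{\bf The condition $q\ge3$.} Let $\nu=\check\mu$ and $g(x)=\overline{f(2o-x)}$. Then $y_t=\check\psi_{-t}$. In the minimalist scheme with $q=2$ we have $-t=t$, so this twin has $r=0$ for every mask and object. For a constant object it has $r=0$ for every $q$. Some assumption on the object is therefore needed. Related examples appear in \cite{CF,FC}.

\smallskip\noindent{\bf The translation.} Shift both $\mu$ and $f$ by one pixel, and cut the mask back to $\cM$. Then $r\le Cm^{-1/2}$, while w.o.p.\ the new exit waves are nearly orthogonal to the true ones. So $d$ cannot be omitted from \eqref{main}.

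\smallskip\noindent{\bf The factor $q$.} Let $\nu=\mu$ and $g=f\exp(\im\ep\cos(2\pi x_1/n))$, and let $\ep\to0$. Then $r\le C\ep/q$ and $d=0$. An ambiguity cannot have Fourier components at both of the frequencies $0$ and $(2\pi/n,0)$. So the object error is at least $c\ep$.

\smallskip\noindent{\bf The number of perturbed steps.} By the pigeonhole principle, there is $\xi\in\frac{2\pi}m\{1,\dots,m-1\}$ with $|e^{\im\xi s_k}-1|\le Cm^{-1/q}$ for all $k$. Let $\nu=\mu(1+\ep e^{\im\xi j_1})$. Between the $k$-th scan column, at abscissa $x^{(k)}$, and the next, let $g=f(1-\ep e^{\im\xi(x_1-x^{(k)})})$. As $\ep\to0$ we have $r\le C\ep m^{-1/q}$. However, $\nu/\mu$ stays at distance $c\ep$ from all scalar multiples of linear phases. A mask bound that is uniform in $m$, with constant $p$, therefore requires $q$ of order at least $\log m$.

\end{document}
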